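\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTp}{\mathrm{OPT}_2}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tow}{\operatorname{tow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}

\title{Constant-Factor Approximation for Wireless Latency\\ with Free Routing and Power Control in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{How quickly can a wireless network deliver a given set of packets, when routes, time slots and transmission powers are all chosen together?} The best published approximation for this cross-layer latency problem in the physical model is $O(\log^2 n)$. We give a constant-factor approximation that runs in expected polynomial time. It applies to $n$ nodes in a doubling metric whose dimension is below the path loss exponent, with a common SINR threshold $\beta>1$ and free routing: any two nodes within a given, possibly infinite, range may form a link. A power limit, if present, is exceeded by at most a factor $1+\delta$, for any fixed $\delta>0$.

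We also determine how well conflict graphs capture latency in this setting. If the packets can be delivered in $T$ slots when only pairwise conflicts are respected, then $O(kT)$ slots suffice in the physical model, where $k\ge1$ is the number of times the logarithm must be applied to $n$ to reach $T$ or less. This bound is tight for all $n$ and $T$, already on the line.
\end{abstract}

\section{Introduction}

A wireless network is judged by how much traffic it carries and by how long that traffic takes to arrive. For the first question there is a general tool. Halld\'orsson and Tonoyan~\cite{HT17} showed that the physical model of interference can be replaced by a conflict graph at a loss of $O(\log\log\Delta)$, where $\Delta$ measures the diversity of link lengths and rates. With uniform rates the loss is $O(\log^*\Delta)$~\cite{HT15}. They proved both bounds optimal among conflict graph formulations. Their motivation was to learn what a network can achieve, at low delay, when routing, scheduling and power control are used together.

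The second question is formalized by the \emph{cross-layer latency minimization} problem of Chafekar et al.~\cite{CKMPS}. We are given a set of nodes and a set of packets, each with a source and a destination. We must choose routes, slots and powers so that the last packet arrives as early as possible. In wired networks this problem is settled up to constant factors, by the theorem of Leighton, Maggs and Rao~\cite{LMR} and the routing algorithm of Srinivasan and Teo~\cite{ST}. In the physical model, the best published ratio that we know of is Kesselheim's $O(\log^2 n)$~\cite{K11}.

Conflict graphs do not close this gap by themselves, for two reasons. First, passing to a graph already costs a non-constant factor. Second, the hops of a packet are ordered, so a coloring of the graph is not yet a schedule. The wired theorem handles this order through the local lemma, which needs bounded dependencies, whereas a long wireless link can conflict with arbitrarily many short ones. We show that the freedom to choose relay nodes lets an algorithm overcome both obstacles.

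Our assumptions are as follows. The nodes lie in a \emph{fading metric}, i.e., a doubling metric of dimension smaller than the path loss exponent $\alpha$; the plane with $\alpha>2$ is the main example. All links have the same threshold $\beta>1$. Routing is \emph{free}: every pair of nodes at distance at most $R$ may serve as a link, where $R\le\infty$ is part of the input. The results do not cover prescribed routes or an arbitrary prescribed set of links.

\subparagraph*{Our Results}
Under these assumptions we prove the following.
\begin{itemize}
\item Latency has a constant-factor approximation in expected polynomial time (Thm.~\ref{T:main}). The optimum may use arbitrary powers. Our schedule uses at most $1+\delta$ times the power that a link of length $R$ needs to overcome the noise.
\item The optimal latency exceeds the optimal latency $T$ under pairwise conflicts by a factor $O(\Lambda(n,T))$, where
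\[
\Lambda(n,T)=\min\{k\ge 1:\ \log^{(k)} n\le T\}
\]
and $\log^{(k)}$ is the $k$-fold binary logarithm (Thm.~\ref{T:gap}). This factor is always $O(\log^* n)$, and it is constant as soon as, say, $T\ge\log\log\log n$.
\item The factor $\Lambda(n,T)$ is best possible for all $n$ and $T$ (Thm.~\ref{T:lower}).
\item When packets arrive over time, a centralized online algorithm with constant speedup keeps the maximum delay within twice the offline optimum (Cor.~\ref{C:online}).
\end{itemize}

\subparagraph*{Related work}
The geometric physical model is due to Gupta and Kumar~\cite{GK}, and its worst-case study began with Moscibroda and Wattenhofer~\cite{MW}. Chafekar et al.~\cite{CKMPS} approximated latency within a factor that depends polylogarithmically on the length diversity and the power range. Fangh\"anel, Kesselheim and V\"ocking~\cite{FKV} obtained $O(\log\Delta\log^2 n)$ in the plane. Kesselheim~\cite{K11} removed the dependence on $\Delta$, with ratio $O(\log^2 n)$ in fading metrics. His algorithm also allows prescribed routes or links, which ours does not. He later treated dynamic arrivals, with throughput guarantees and polylogarithmic latency bounds~\cite{K12dyn}. The conflict graph framework, presented in full in~\cite{HT18}, covers joint routing and scheduling in its fractional form, where hops are not ordered. Latency has also been studied in graph models of interference~\cite{KMPS}, and hierarchical topologies have been used to control congestion and dilation in radio networks~\cite{MSVG}. For randomly placed nodes, Adler and Scheideler~\cite{AS} route packets by simulating a wired mesh.

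Several of our tools are borrowed. The power assignment and the sufficient condition for feasibility are Kesselheim's~\cite{K11,K12}. The matching necessary condition, the use of polylogarithmic clearances with an iterated-logarithm count, and the recursive shape of our lower bound go back to~\cite{HT15}. We use a standard net hierarchy (see~\cite{HM}), with representatives chosen as in bounded-degree spanners~\cite{ADMSS}. Our emulation uses a local synchronizer~\cite{Awe} and a delay sequence argument~\cite{Upf}. Finishing tiny subproblems by exhaustive search is in the spirit of Beck~\cite{Beck}.

\subparagraph*{Paper Organization}
Sec.~\ref{S:method} outlines the method and Sec.~\ref{S:model} gives the model. In Sec.~\ref{S:wired} we compare the physical model with a wired network and obtain the tight bound for conflict graphs. The approximation algorithm is in Sec.~\ref{S:latency}. Two proofs are placed in the appendix.

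\section{Approximation Method}\label{S:method}

We guess the optimal latency $T$ and organize the nodes into a hierarchy of cells, with one level for each length scale. The argument has four parts.

\textbf{Localization.} A route with at most $T$ hops can make essential use of only $O(T)$ levels. We therefore divide the packets into \emph{islands}, each confined to a band of $O(B)$ levels and to a bounded region, for a parameter $B\ge T$.

\textbf{Wiring.} The cells are the vertices of a wired network of bounded degree. A wireless schedule of length $T$ gives wired paths of congestion and dilation $O(T)$, and hence a wired schedule of length $O(T)$.

\textbf{Emulation.} A packet that the wired schedule stores in a cell is held by a random node of that cell. Long transmissions then disturb different short ones at different times, and the wired schedule can be carried out with constant slowdown.

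\textbf{Merging.} The schedules of all islands can be superimposed at a loss of $O(\Lambda(n,B))$.

Taking $B=T$ gives the bound for conflict graphs. The loss is constant unless $T$ is extremely small compared with $n$. In that case we take wider bands, so that merging is still cheap. The islands then remain small enough to be solved by exhaustive search.

\section{Model}\label{S:model}

Let $V$ be a set of $n$ nodes with a metric $d$. We assume that, for $0<r\le\rho$, a ball of radius $\rho$ contains at most $C(\rho/r)^m$ nodes of mutual distance at least $r$. The path loss exponent satisfies $\alpha>m$, and we write $\eta=\alpha-m$.

A \emph{link} $i$ consists of a sender $s_i$ and a receiver $r_i$, with length $l_i=d(s_i,r_i)\in(0,R]$. Put $d_{ij}=d(s_i,r_j)$, and let $d(i,j)$ be the least distance between an endpoint of $i$ and an endpoint of $j$. A family $S$ of links is \emph{feasible} if there are powers $P_i>0$ with
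\begin{equation}\label{E:sinr}
\frac{P_i}{l_i^\alpha}\ \ge\ \beta\Big(N+\sum_{j\in S\setminus\{i\}}\frac{P_j}{d_{ji}^\alpha}\Big)\qquad\text{for all } i\in S .
\end{equation}
Here $\beta>1$ is the threshold and $N>0$ is the noise.\footnote{Our necessary conditions ignore the noise, so the case $N=0$ is covered by running the algorithm with any $N>0$.} The family is \emph{pairwise feasible} if every two of its links form a feasible family. This is independence in the weakest sensible conflict graph.

The input lists packets $p$, each with a source $u_p$ and a destination $v_p\ne u_p$, called its \emph{terminals}. A \emph{schedule} gives each packet a route from $u_p$ to $v_p$ and assigns increasing slots to the links (\emph{hops}) of that route. Each hop carries one packet, and nodes can store any number of packets. A schedule is feasible, or pairwise feasible, if the hops of every slot are. Let $\OPT$ and $\OPTp$ be the least lengths of feasible and of pairwise feasible schedules, respectively. We assume that every packet has a route. Then $\OPTp\le\OPT<\infty$.

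Fix $\delta>0$. Hidden constants depend only on $\alpha,\beta,m,C$ and $\delta$. Running times count arithmetic operations on reals. They are polynomial in $n$, the number of packets, and the logarithm of the ratio between the largest and smallest distance.

\begin{lemma}\label{L:pair}
If $S$ is feasible and $i\in S$, then
\[
\sum_{j\in S\setminus\{i\}}\Big(\frac{l_i}{l_i+d(i,j)}\cdot\frac{l_j}{l_j+d(i,j)}\Big)^\alpha\le\beta^{-2}.
\]
In a pairwise feasible family, only $O(1)$ links of length $\Omega(r)$ have an endpoint in a given ball of radius $O(r)$.
\end{lemma}
\begin{proof}
The constraint of $j$ gives $P_j\ge\beta P_i(l_j/d_{ij})^\alpha$. Substituting this into the constraint of $i$ gives $\sum_j (l_il_j/(d_{ij}d_{ji}))^\alpha\le\beta^{-2}$. Write $D=d(i,j)$. If $D$ is attained by the two senders or by the two receivers, the triangle inequality gives $d_{ij}d_{ji}\le(D+l_i)(D+l_j)$. Otherwise it gives $d_{ij}d_{ji}\le D(D+l_i+l_j)$, which is smaller. This proves the first claim. For a feasible pair it implies $d(i,j)\ge(\beta^{1/\alpha}-1)\min\{l_i,l_j\}$, and the second claim follows from the doubling property.
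\end{proof}

\textbf{Cells.}
Choose nested sets $V_k\subseteq V_{k-1}$, $k\in\mathbb Z$, such that $V_k=V$ for all sufficiently small $k$, and $V_k$ is a maximal subset of $V_{k-1}$ with mutual distances at least $8^k$. Attach each point of $V_{k-1}$ to a nearest point of $V_k$. The nodes that descend from a point $z\in V_k$ form a \emph{level-$k$ cell} with center $z$. We write $Q_k(x)$ for the level-$k$ cell containing $x$.

Every node is within $\frac87 8^k$ of its level-$k$ ancestor. A node within $8^k/4$ of $z\in V_k$ belongs to the cell of $z$, because its level-$(k-1)$ ancestor is within $(\frac14+\frac17)8^k<8^k/2$ of $z$. These two facts give:
\begin{itemize}
\item[(C1)] A level-$k$ cell has diameter below $\frac{16}7 8^k$. For $Z\ge1$, a ball of radius $Z8^k$ meets $O(Z^m)$ level-$k$ cells.
\item[(C2)] If a set $X$ is a cell at levels $k$ and $k'\ge k+2$, then $d(X,V\setminus X)>8^{k'-1}$.
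\end{itemize}
A \emph{cluster} is a set $X$ that is a cell at some level, and $\tp(X)$ is the highest such level, with $\tp(V)=\infty$. Under inclusion the clusters form a tree, in which each inner vertex has at least two and at most $O(1)$ children. Order the children of each cluster. The \emph{representative} $\rep(X)$ is the node reached by moving to the second child of $X$ and then to first children until a singleton is reached. For a singleton it is the only node. Then:
\begin{itemize}
\item[(C3)] For every cluster $Q$, at most two clusters $X\supseteq Q$ have $\rep(X)\in Q$.
\end{itemize}
Indeed, if $X\ne Q$, then $X$ is found by climbing from $Q$ until the first step that leaves a child which is not a first child.

\textbf{Light Families.}
Define $K$ by $3\cdot8^K\le R<24\cdot8^K$, with $K=\infty$ if $R=\infty$. The \emph{natural level} of a link is $k_i=\min\{K,\lceil\log_8 l_i\rceil\}$. It satisfies $8^{k_i-1}<l_i\le24\cdot8^{k_i}$, and also $l_i\le 8^{k_i}$ if $k_i<K$. The links that we construct may be labelled with any level $k_i\le K$ such that $l_i\le36\cdot8^{k_i}$.

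A family $S$ of labelled links is \emph{light} if
\[
\sum_{j\in S\setminus\{i\},\ k_j\le k_i} w(j,i)=O(1)\quad\text{for all }i\in S,
\qquad\text{where } w(j,i)=\min\Big\{1,\Big(\frac{8^{k_j}}{d(i,j)}\Big)^\alpha\Big\}.
\]
It is \emph{sparse} if, for all $k$, each level-$k$ cell contains endpoints of $O(1)$ links of level $k$. We use two observations.
\begin{itemize}
\item[(L1)] In a light family, each level-$k$ cell contains endpoints of $O(1)$ links of level at least $k$. In particular, the family is sparse.
\item[(L2)] In a sparse family, the level-$k$ links at distance at least $D$ from a node $x$ satisfy
\[
\textstyle\sum_j\min\{1,(8^k/d(x,j))^\alpha\}=O(\min\{1,(8^k/D)^\eta\}).
\]
In particular, a sparse family with a single level is light.
\end{itemize}
For (L1), the link of highest level among those in question receives weight at least $3^{-\alpha}$ from each of the others. For (L2), only $O(2^{tm})$ of the links are within distance $2^t8^k$ of $x$, and we sum over $t\ge0$.

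The next lemma adapts conditions from~\cite{K11,K12,HT15} to labelled links. It is proved in Appendix~\ref{A:light}.

\begin{lemma}\label{L:light}
(a) Every feasible family, with its natural levels, is light.
(b) Every light family can be split in polynomial time into $O(1)$ feasible families, with powers at most $(1+\delta)\beta NR^\alpha$.
\end{lemma}

It therefore suffices to build schedules that consist of \emph{rounds}, where each round is a light family and each packet makes at most one hop per round.

\section{Wired Approximation of the Physical Model}\label{S:wired}

This section proves the following bound and shows that it is optimal.

\begin{theorem}\label{T:gap}
In the model of Sec.~\ref{S:model}, every instance satisfies $\OPT=O\big(\OPTp\cdot\Lambda(n,\OPTp)\big)$.
\end{theorem}

Fix a positive integer $T$. A \emph{reference schedule} is a pairwise feasible schedule of length at most $T$, with natural levels on its hops. It is used only in the analysis.

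\subparagraph*{Calm Levels}
Consider a packet $p$ in a reference schedule. For $k\le K$, let $\sigma_k$ be the total length of its hops of level below $k$. Call $k$ \emph{calm} for $p$ if $\sigma_k\le8^k$. The packet has at most $T$ hops, and a hop of level $k'<K$ has length at most $8^{k'}$. Hence
\begin{equation}\label{E:calm}
\sum_{k\le K}\sigma_k/8^k\ \le\ T\sum_{j\ge1}8^{-j}=T/7,
\end{equation}
and at most $T/7$ levels fail to be calm.

The \emph{scale} $\kappa_p$ of $p$ is the largest $k\le K$ with $8^k<d(u_p,v_p)$. If $k\le\kappa_p$ is calm, then $p$ has a hop of level at least $k$. In particular, $p$ has a hop of level above $\kappa_p-T$.

\begin{lemma}\label{L:few}
Let $Q$ be a level-$k$ cell. In a reference schedule:
\begin{itemize}
\item[(a)] only $O(T)$ hops of level at least $k$ have an endpoint within distance $O(8^k)$ of $Q$;
\item[(b)] only $O(T)$ packets visit $Q$ and have a hop of level at least $k+T$. This includes all packets with $\kappa_p\ge k+2T$ that visit $Q$.
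\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{L:pair}, applied to each slot. For (b), take such a packet $p$. At least $6T/7$ of the levels $k'\in[k,k+T)$ are calm for $p$. For each of them, follow the route from its node in $Q$ towards its highest hop, and stop at the first hop of level at least $k'$. This hop has an endpoint within $8^{k'}$ of $Q$. By (a), each $k'$ arises in this way for $O(T)$ packets. The number of packets is thus at most $T\cdot O(T)/(6T/7)=O(T)$.
\end{proof}

One consequence is a property of the input alone, which can be tested:
\begin{equation}\label{E:term}
\text{for all $k$, each level-$k$ cell contains terminals of $O(T)$ packets with $\kappa_p\ge k+2T$.}
\end{equation}

\subparagraph*{Islands and Plans}
Fix an integer $B\ge\max\{T,T_0\}$, where $T_0$ is a constant chosen below. For each multiple $a$ of $B$, the \emph{band} with \emph{floor} $a$ and \emph{roof} $b=a+6B$ consists of the packets with
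\[
a+3B\le\kappa_p<a+4B .
\]
An \emph{island} consists of the packets of one band whose sources lie in one level-$b$ cell, its \emph{home}.

\begin{definition}
A \emph{plan} for an island with floor $a$ is a schedule for its packets in $O(T)$ light rounds, such that:
\begin{itemize}
\item[(P1)] all levels lie in $[a,a+5B)$;
\item[(P2)] each endpoint of a link of level below $K$ is the representative of a level-$a$ cell, except possibly for the first sender and the last receiver of each route.
\end{itemize}
\end{definition}

A route in a plan has $O(T)$ hops of length $O(8^{a+5B})$. It therefore stays within $O(8^b)$ of the home cell.

\begin{proposition}\label{P:plan}
Let $B=T\ge T_0$. If a reference schedule exists, then a plan for each island can be found in expected polynomial time.
\end{proposition}

\begin{proposition}\label{P:merge}
Suppose that \eqref{E:term} holds and that a plan is given for each island. Then a feasible schedule for all packets, of length $O(T\cdot\Lambda(n,B))$, can be computed in polynomial time. Its powers are at most $(1+\delta)\beta NR^\alpha$.
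\end{proposition}

Theorem~\ref{T:gap} follows by taking $B=T=\max\{\OPTp,T_0\}$, since $\Lambda$ is non-increasing in its second argument. We now prove the two propositions.

\subparagraph*{The Wired Network}
Two distinct level-$k$ cells are \emph{neighbors} if their distance is at most $8^k$ (for $k\ne K$) or at most $R$ (for $k=K$). The multigraph $H$ has the clusters as its vertices. For each $k$ it has the following edges of level $k$:
\begin{itemize}
\item a \emph{horizontal} edge between any two neighboring level-$k$ cells;
\item a \emph{vertical} edge between a level-$k$ cell and the level-$(k+1)$ cell containing it, if these two sets differ.
\end{itemize}
The vertical edges form the cluster tree. By (C1), any two nodes in the end clusters of a level-$k$ edge are within distance $30\cdot8^k$, and within distance $R$ if $k<K$. Horizontal edges of level $K$ are called \emph{bridges}. For each bridge we fix a closest pair of nodes of its two cells, its \emph{piers}. The piers are within distance $R$ of each other.

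\begin{lemma}\label{L:H}
If $X$ is a level-$k$ cell and $\tp(X)\ge k+3$, then the end clusters of every level-$k$ edge are disjoint from $X$, and hence at distance more than $8^{\tp(X)-1}$ from $X$. The graph $H$ has bounded degree.
\end{lemma}
\begin{proof}
End clusters of level-$k$ edges are cells of level $k$ or $k+1$, and $X$ is a cell at both levels. So an end cluster that meets $X$ equals $X$. The edge cannot be vertical, as both of its ends would be $X$. It cannot be horizontal, as (C2) separates $X$ from all other nodes by more than $64\cdot8^k$. The distance bound is (C2). It follows that every edge at a cluster $X$ either leads to a child or has level between $\tp(X)-2$ and $\tp(X)$. By (C1), there are $O(1)$ such edges.
\end{proof}

An edge is \emph{usable} for an island if its level lies in $[a,a+5B)$ and it is a bridge or has level below $K$. The \emph{congestion} of a system of paths is the largest number of paths through an edge. Its \emph{dilation} is the largest number of edges in a path.

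A packet is an \emph{escaper} if it has a hop of level at least $a+5B$ in the reference schedule. If there is one, then $K\ge a+5B$, so the terminals of each packet of the island are within distance $8^{a+4B}$ of each other.

\begin{lemma}\label{L:paths}
Let $B=T$ and suppose that a reference schedule exists. Then the packets $p$ of an island have paths of usable edges from $Q_a(u_p)$ to $Q_a(v_p)$, with congestion and dilation $O(T)$.
\end{lemma}
\begin{proof}
We construct walks on pairs $(Q,k)$, where $Q$ is a level-$k$ cell. A step moves one level up or down by inclusion, or moves to a neighbor. We show that each walk has $O(T)$ steps and that each pair is visited by $O(T)$ packets. Forgetting the levels and erasing loops then gives the required paths in $H$.

An escaper goes up from $Q_a(u_p)$ to level $a+4B$, steps to $Q_{a+4B}(v_p)$ if needed, and goes down to $Q_a(v_p)$. Each of these pairs $(Q,k)$ contains a terminal of $p$, and $p$ has a hop of level at least $k+T$. By Lemma~\ref{L:few}(b), each pair is used by $O(T)$ escapers.

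Now let $p$ be any other packet, and choose a calm level $k^-\in[a,a+T)$. Consider the part of its route from the first to the last hop of level at least $k^-$. Let this part lead from $x'$ to $y'$. Start at $Q_{k^-}(x')$. For each hop $(x,y)$ in turn, of level $k$, move vertically to $Q_k(x)$ and then to the equal or neighboring cell $Q_k(y)$. At the end, descend to $Q_{k^-}(y')$. Every pair $(Q,k)$ on this walk contains an endpoint of a hop of $p$ of level at least $k$. By Lemma~\ref{L:few}(a), each pair is visited by $O(T)$ such walks.

The walk may be long, so we shorten it. A \emph{dip at level $k$} is a subwalk that starts and ends at level $k$ and whose nonempty interior lies below $k$. It leads from $Q_k(x)$ to $Q_k(y)$, where $x$ and $y$ are joined by a nonempty stretch of hops of level below $k$. Call the dip \emph{short} if these hops have total length at most $8^k$, and \emph{long} otherwise. The two ends of a short dip are equal or neighbors. Any two dips are nested or have disjoint interiors. Replace each maximal short dip by at most one horizontal step.

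All dips at the calm level $k^-$ are short, so the new walk stays at levels in $[k^-,a+5B)$. It has at most $T$ horizontal steps, since each of them accounts for a different hop. There are at most $\sigma_k/8^k$ long dips at level $k$, and hence at most $T/7$ in all, by \eqref{E:calm}. A remaining downward step either opens a long dip or leaves its level for the last time. A remaining upward step either closes a long dip or reaches its level for the first time. So there are $O(T)$ vertical steps.

Finally, since $k^-$ is calm, $Q_{k^-}(u_p)$ is equal to or a neighbor of $Q_{k^-}(x')$, and likewise for $v_p$ and $y'$. Extend the walk by these steps and by vertical steps down to level $a$ at both ends. Each added pair $(Q,k)$ contains a terminal of $p$ and has $k+2T\le\kappa_p$. By \eqref{E:term}, it is added for $O(T)$ packets.
\end{proof}

We use the following known results on wired networks.

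\begin{fact}\label{F:wired}
Let a graph and a list of source--destination pairs be given.
(a)~\cite{ST} In polynomial time, one can find simple paths joining the pairs whose congestion plus dilation is within a constant factor of the minimum.
(b)~\cite{LMR,LMRi} Given simple paths, one can find in expected polynomial time a store-and-forward schedule along them, in which each edge carries at most one packet per step, and whose length is at most a constant times the congestion plus the dilation.
\end{fact}

\subparagraph*{Emulation}
The difficulty in running a wired schedule over the air is that a long link accumulates interference from all the levels below it. We keep a growing clearance around its endpoints. Because the endpoints are random, a short link rarely falls inside a clearance.

\begin{proof}[Proof of Proposition~\ref{P:plan}]
By Lemma~\ref{L:paths} and Fact~\ref{F:wired}, we can find a wired schedule for the island on its usable edges, with $T'=\Theta(T)$ steps. The rest of the proof uses only this schedule.

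\emph{Relays.} A \emph{visit} is a packet together with a cluster $X$ on its path. We give each visit a \emph{relay} in $X$. The first and last visits of $p$ get $u_p$ and $v_p$. For every other visit, independently, we descend from $X$ to uniformly random children until we reach a level-$a$ cell, and take the representative of that cell. Suppose that $Y$ is a cell of level at least $a$ that lies $h-1$ tree edges below $X$, where $h\ge1$. Then
\begin{equation}\label{E:prob}
\Pr[\text{the relay lies in }Y]\le2^{1-h}.
\end{equation}
This also holds for first and last visits, where necessarily $Y=X$.

\emph{Tasks.} There is a \emph{task} $(e,\tau)$ for every edge $e$ of $H$ and every step $\tau\le T'$. Its level is the level of $e$. The task is \emph{real} if the wired schedule sends a packet over $e$ at step $\tau$. Executing a real task sends that packet from the relay of one visit to the relay of the next. On a bridge this takes three links, by way of the piers, and otherwise it takes one. These links get the level of $e$, and links with equal endpoints are omitted. Each visit takes part in at most two real tasks.

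The \emph{prerequisites} of $(e,\tau)$ are the tasks $(e',\tau-1)$ such that $e'$ equals $e$ or shares a vertex with it. A task is \emph{ready} in a phase if it has not yet been executed and its prerequisites were all executed in earlier phases. This preserves the order of the hops of each packet. Let $\dist$ denote distance in the line graph of $H$. If $(e,\tau)$ and $(e',\tau')$ are ready in the same phase, then
\begin{equation}\label{E:sync}
|\tau-\tau'|\le\dist(e,e'),
\end{equation}
since otherwise one would be an indirect prerequisite of the other.

\emph{Threats.} Consider a real task of level $k'<K$, one of its two visits, at a cluster $X$, and a real task $(e,\tau)$ of level $k<k'$. Let $Y\subseteq X$ be the level-$k$ cell containing the relay of the visit, and let $h-1$ be the number of tree edges between $X$ and $Y$. The first task \emph{threatens} $(e,\tau)$ \emph{through} this visit if $Y$ is within distance $h^{4/\eta}8^k$ of an end cluster of $e$.

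In each phase we scan the ready tasks by non-increasing level. We execute each one unless it is threatened by a task already executed in this phase. A phase takes four rounds: one for the links of level below $K$, and three for the bridges. Conditions (P1) and (P2) hold by construction.

\emph{The rounds are light.} The tasks executed in a phase lie on distinct edges, so every round is sparse. The bridge rounds are then light by (L2). In the remaining round, let $x$ be an endpoint of a link of level $k'$, so that $x$ is the relay of a visit at some cluster $X$. We bound the sum in (L2) at $x$ over all levels $k\le k'$.

Level $k'$ contributes $O(1)$. For $a\le k<k'$, let $Y=Q_k(x)$ and let $h$ be as above. The level-$k$ links of the round are not threatened, so they are more than $h^{4/\eta}8^k$ away from $x$ and contribute $O(h^{-4})$. By Lemma~\ref{L:H}, their contribution is also $O(8^{-\eta(\tp(Y)-k)})$; this second bound is trivial when $\tp(Y)-k\le2$. Taking the geometric mean, level $k$ contributes
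\[
O\big(h^{-2}\,8^{-\eta(\tp(Y)-k)/2}\big).
\]
The levels with the same $Y$ sum to $O(h^{-2})$, and different clusters $Y$ have different values of $h$. The total is $O(1)$.

\emph{The number of phases.} A \emph{chain} is a sequence of tasks $(e_1,1),\dots,(e_\tau,\tau)$, each a prerequisite of the next, that ends in a real task. Start from the real task executed last, and repeatedly pass to a prerequisite that was executed last. This gives a chain of which some task is ready in every phase. In each phase, that task is either executed or threatened by a task executed in that phase.

Say that a visit \emph{hits} $(e,\tau)$ if one of its tasks $(e',\tau')$ satisfies \eqref{E:sync} and threatens $(e,\tau)$ through this visit. Each task is executed only once. So the number of phases is at most $T'$ plus twice the number of visits that hit some task of the chain.

Fix a real task $(e,\tau)$ of level $k$, and fix $h\ge1$. There are $O(h^{4m/\eta})$ level-$k$ cells $Y$ within distance $h^{4/\eta}8^k$ of an end cluster of $e$. Each determines the cluster $X$ that is $h-1$ tree edges above it. Climbing $O(\log(h+1))$ levels from $Y$ and from $e$ leads to equal or neighboring cells. Hence every edge $e'$ at $X$ has $\dist(e,e')=O(h)$. Since $H$ has bounded degree, only $O(h)$ visits at $X$ have a task satisfying \eqref{E:sync}. By \eqref{E:prob}, the expected number of visits that hit $(e,\tau)$ is at most
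\[
\sum_{h\ge1}O\big(h^{4m/\eta+1}2^{-h}\big)=O(1).
\]

Now fix a chain. Whether a visit hits some task of it depends only on the relay of that visit. The number of such visits is therefore a sum of independent indicators with mean $O(T')$. By the Chernoff bound, it exceeds $cT'$ with probability at most $2^{-cT'}$, for every sufficiently large constant $c$.

The home cell contains $2^{O(T)}$ cells of level $a$. The wired paths start in these cells and have at most $T'$ edges, so there are $2^{O(T)}$ real tasks. As $H$ has bounded degree, there are $2^{O(T)}$ chains. By the union bound, $O(T)$ phases suffice with probability at least $1/2$. We redraw the relays until this happens.
\end{proof}

\subparagraph*{Merging the Plans}
Plans of different bands can still interfere, because the endpoints of a long link may lie among many small islands. We first bound how many such endpoints can gather in one place.

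\begin{proof}[Proof of Proposition~\ref{P:merge}]
In each band, color the home cells with $O(1)$ colors so that the plans of two islands of the same color are at distance at least $3\cdot8^b$. This is possible by (C1), since a plan stays within $O(8^b)$ of its home. A \emph{class} consists of the islands with a given color and a given value of $a/B$ modulo $7$. We schedule the $O(1)$ classes one after another, so fix one class. Within it, no cell of level at most $b$ meets two plans of a band with roof $b$. Moreover, the floor of a band is at least $B$ above the roof of any lower band.

\smallskip
\noindent\emph{Claim. For each level-$k$ cell $Q$, the plans with floor at least $k$ together contain $O(T)$ links with an endpoint in $Q$.}

\smallskip
By (L1), a plan with floor $a$ has $O(T)$ links with an endpoint in a given level-$a$ cell. It also has $O(T)$ links of level $K$ with an endpoint in a given level-$K$ cell. By (P2), there are three kinds of endpoints to count.

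Links of level $K$ occur in only one band of the class, and the level-$K$ cell containing $Q$ meets only one plan of that band. They contribute $O(T)$.

First senders and last receivers are terminals of packets with $\kappa_p\ge k+3B$. By \eqref{E:term}, they contribute $O(T)$.

Every other endpoint is $\rep(X)$, where $X\supseteq Q$ is a cell at the floor level of the plan. By (C3), there are at most two such sets $X$. It remains to check that each $X$ is used in this way by only one plan. Two such plans would have different floors $a<a'$, and $X$ would be a cell at both levels. By (C2), $d(X,V\setminus X)>8^{a+7B-1}$, which exceeds the length of every link in the lower plan. A route of the lower plan that meets $X$ would thus stay inside $X$. This is impossible, since its terminals are more than $8^{a+3B}$ apart. The claim follows.

\smallskip
Let $J$ be an island with roof $b$. Let $i$ be a link in the plan of a higher band, with floor $a'$, and put $h=a'-b\ge B$. We say that $i$ \emph{bars} $J$ if it is within distance $\min\{h,n\}^{2/\eta}8^b$ of a link in the plan of $J$.

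To count the links that bar $J$, let $h_0=B$ and $h_{r+1}=\lceil8^{\eta h_r/2}\rceil$. Choose the constant $T_0$ so that $B\ge T_0$ implies $h_{r+1}>h_r$ and $h_{r+2}\ge2^{h_r}$ for all $r$. The first index $r^*$ with $h_{r^*+1}>n$ is then $O(\Lambda(n,B))$. Divide the values of $h$ into the ranges $[h_r,h_{r+1})$ for $r<r^*$, and $[h_{r^*},\infty)$. In the range starting at $h_r$, we have $\min\{h,n\}^{2/\eta}\le8^{h_r}$. So the barring links of that range have an endpoint in one of $O(1)$ cells of level $b+h_r$, and they come from plans with floor at least $b+h_r$. By the claim, there are $O(T)$ of them. In total, $O(T\cdot\Lambda(n,B))$ links bar $J$.

Now process the bands from the highest to the lowest. Place the rounds of each plan, in order, into the earliest global rounds that contain no link barring its island. This uses $O(T\cdot\Lambda(n,B))$ global rounds.

We check that each global round is light. The round is sparse, since each level belongs to at most one band and each cell of that level meets at most one plan of that band. Take a link $i$ in the round. Its own plan contributes $O(1)$, and links of higher bands do not count. The other plans of its band, with roof $b'$, contribute $\sum_{k<b'}O(8^{\eta(k-b')})=O(1)$ by (L2). In a lower band with roof $b$, the islands active in this round are not barred by $i$. By (L2), that band contributes
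\[
\sum_{k<b}O\big(8^{\eta(k-b)}\min\{h,n\}^{-2}\big)=O\big(\min\{h,n\}^{-2}\big).
\]
There are at most $n^2$ nonempty bands, and they have different values of $h$, so these terms sum to $O(1)$. Lemma~\ref{L:light}(b) turns the rounds into feasible slots.
\end{proof}

\subparagraph*{Optimality of the Factor $\Lambda$}
The dependence on both $n$ and $T$ in Theorem~\ref{T:gap} is exact.

\begin{theorem}\label{T:lower}
Let $\alpha>1$ and $R=\infty$. For all integers $n\ge2$ and $T\ge1$, there is an instance on the line with at most $n$ nodes such that $\OPTp=T$ and $\OPT=\Omega(T\cdot\Lambda(n,T))$.
\end{theorem}

The instance surrounds a source of $T$ packets with many copies of a smaller instance, at geometrically decreasing scales. The packets cannot stop in all of the copies, and some copy must stay silent while they pass over it. The proof is in Appendix~\ref{A:lower}.

\section{Approximating Latency}\label{S:latency}

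\begin{theorem}\label{T:main}
In the model of Sec.~\ref{S:model}, for every fixed $\delta>0$, there is a randomized algorithm with expected polynomial running time that always returns a feasible schedule of length $O(\OPT)$. Its powers are at most $(1+\delta)\beta NR^\alpha$.
\end{theorem}

With $R=\infty$ this is the problem with unlimited powers. Under a power limit $P_{\max}$, every feasible link has length at most $R=(P_{\max}/(\beta N))^{1/\alpha}$. The algorithm then competes with the optimum under that limit, while using powers at most $(1+\delta)P_{\max}$.

\subparagraph*{Very Short Schedules}
By Theorem~\ref{T:lower}, pairwise conflicts do not give enough information when $T$ is tiny. In that case we start from a reference schedule that is feasible, and show that it can be moved onto a small, known set of nodes.

\begin{proposition}\label{P:small}
There is a constant $c_0$ with the following property. If $\OPT\le T$ and $B\ge\max\{c_0T^3,T_0\}$, then every island has a plan in which all endpoints are terminals of its packets, representatives of level-$a$ cells, or piers.
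\end{proposition}
\begin{proof}
Take a feasible reference schedule. Its slots are light by Lemma~\ref{L:light}(a).

By Lemma~\ref{L:few}(b), each cell of level $a+4B$ contains the sources of $O(T)$ escapers. Send each escaper directly to its destination, on a link labelled with level $a+4B$, taking one escaper per source cell in each round. These $O(T)$ rounds are sparse and have a single level, so they are light.

Let $U$ be the set of nodes on the routes of the other packets of the island. By Lemma~\ref{L:few}(b), each cell of level $a+B$ is visited by $O(T)$ of these packets. Hence each ball of radius $8^{a+B}$ contains at most $M=O(T^2)$ nodes of $U$. Put
\[
\rho_t=8^a(4M+12)^t,\qquad t=0,\dots,M .
\]
For $c_0$ large enough, $M\rho_M\le8^{a+B}$.

A \emph{$t$-component} is a connected component of the graph on $U$ that joins nodes at distance at most $\rho_t$. It has at most $M$ nodes, since $M+1$ connected nodes would lie in a ball of radius $M\rho_t\le 8^{a+B}$. Its diameter is therefore below $M\rho_t$. The components containing a given node increase with $t$, and there are $M+1$ values of $t$. So every node lies in a set that is both a $t$-component and a $(t+1)$-component, for some $t<M$. Such sets are nested or disjoint. Call the maximal ones \emph{groups}; they partition $U$.

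For a group $G$ with index $t$, choose $z\in G$ and put $y_G=\rep(Q_a(z))$. Then
\begin{equation}\label{E:group}
\operatorname{diam}(G\cup\{y_G\})\le(M+3)\rho_t=\rho_{t+1}/4,\qquad d(G,U\setminus G)>\rho_{t+1}.
\end{equation}
The two terminals of a packet lie in different groups, since they are more than $8^{a+3B}$ apart.

Delete all hops inside groups. The other hops keep their slots and their levels. They are longer than $8^a$ and do not belong to escapers, so (P1) holds. Replace each endpoint in a group $G$ by $y_G$, except that the first sender of packet $p$ becomes $u_p$ and its last receiver becomes $v_p$. This gives connected routes that satisfy (P2).

By \eqref{E:group}, the distance between two endpoints from different groups changes by a factor between $1/2$ and $3/2$. So a link of level $k$ now has length at most $36\cdot8^k$. If $k<K$, its length is at most $\frac32 8^k\le R$. If two hops $i,j$ have no endpoints in a common group, then $w(j,i)$ grows by a factor of at most $2^\alpha$. If they do, then originally $d(i,j)<l_j\le24\cdot8^{k_j}$, so $w(j,i)$ was already at least $24^{-\alpha}$, and it is now at most $1$. The slots therefore remain light.

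A hop of level $K$ may have become longer than $R$. Move the level-$K$ hops of each slot into three new rounds directly after it. The original endpoints of such a hop lie in equal or neighboring level-$K$ cells, and each has moved by at most $8^{a+B}\le8^{K-2}$. If the cells are equal, use the direct link. Otherwise use three links by way of the piers. By (C1), each of these links has length at most $R$. Label them with level $K$. The new rounds are sparse and have a single level, so they are light.
\end{proof}

\subparagraph*{The Algorithm}
We combine the two ways of finding plans.

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $t_0$ be the least integer $t\ge T_0$ with $\Lambda(n,t)\le3$, so that $t_0=O(1+\log\log\log n)$ for large $n$. Try $T=1,2,4,\dots$ until a guess is accepted. Reject a guess if \eqref{E:term} fails, with the constant from Lemma~\ref{L:few}. Otherwise proceed as follows.

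If $T\ge t_0$, put $B=T$ and apply Fact~\ref{F:wired}(a) to each island. Reject if the congestion plus dilation exceeds the bound that follows from Lemma~\ref{L:paths}. If it does not, compute plans as in the proof of Proposition~\ref{P:plan}.

If $T<t_0$, put $B=\lceil c_0\rceil t_0^3$. For each island, search exhaustively for a plan as in Proposition~\ref{P:small}, with the constants given by its proof. Reject if there is none. The search is small. A plan stays within $O(8^b)$ of the home cell, and this region meets $2^{O(B)}$ cells of level $a$. By \eqref{E:term}, the island has $2^{O(B)}$ packets. Since $K>a$, the region also contains only $2^{O(B)}$ piers. So there are $2^{O(B)}$ candidate endpoints. Each route is described by $O(T)$ triples, consisting of a receiver, a level and a round. The number of candidate plans is thus $2^{2^{O(B)}}$. This is polynomial in $n$, because $B=o(\log\log n)$.

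No guess $T\ge\OPT$ is rejected, so the accepted guess satisfies $T<2\,\OPT$. In both cases $B\ge t_0$, and hence $\Lambda(n,B)\le3$. Proposition~\ref{P:merge} now gives a feasible schedule of length $O(T)$, with the stated powers. Since $\OPT$ is at most $n$ times the number of packets, all steps take expected polynomial time.
\end{proof}

\subparagraph*{Packets Arriving Over Time}
An algorithm has \emph{speed} $s$ if it runs $s$ slots per unit of time, while the optimum runs one.

\begin{corollary}\label{C:online}
In the same model and with the same power bound, there is a centralized online algorithm of constant speed with the following guarantee. If some offline schedule delivers every packet within time $T$ of its arrival, then the algorithm delivers every packet within time $2T$ of its arrival. It does not need to know $T$.
\end{corollary}
\begin{proof}
Let $c$ be the ratio in Theorem~\ref{T:main}, and use speed $2c$. Whenever the network is idle, schedule all waiting packets as one batch. A batch whose packets arrived within a period of length $T$ has optimal latency at most $2T$, so it is delivered in time at most $T$. By induction, this holds for every batch. Each packet thus waits for at most $T$ and then travels for at most $T$.
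\end{proof}

\subparagraph*{Limitations}
Free routing is used throughout, since our schedules choose their own relays. Theorem~\ref{T:main} therefore says nothing about prescribed routes, and in particular nothing about single-hop link scheduling. We also leave open the case of unbounded rate diversity, and whether the slack $1+\delta$ in the power limit can be removed. The constants are large, and the exhaustive search is of theoretical interest only.

\appendix

\section{Omitted Proofs: The Proof of Lemma~\ref{L:light}}\label{A:light}

\begin{proof}[Proof of part (a)]
The family is sparse by Lemma~\ref{L:pair}. Fix a link $i$ and consider the links $j$ with $k_j\le k_i$. By (L2), those with $d(i,j)>8^{k_i}$ contribute $\sum_{k\le k_i}O(8^{\eta(k-k_i)})=O(1)$. For the others, we use $l_i>8^{k_i-1}$ and $l_j>8^{k_j-1}$ to get
\[
\frac{l_i}{l_i+d(i,j)}\ge\frac19,\qquad
\frac{l_j}{l_j+d(i,j)}\ge\frac19\min\Big\{1,\frac{8^{k_j}}{d(i,j)}\Big\}.
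\]
By Lemma~\ref{L:pair}, they contribute at most $81^\alpha$.
\end{proof}

\begin{proof}[Proof of part (b)]
Number the links by non-increasing level, and let $\epsilon\le36^{-\alpha}$ be a small constant. Going from the last link to the first, put each link $i$ into the one of $O(1/\epsilon)$ classes from which it receives the least weight. Within a class we then have $\sum_{j>i}w(j,i)\le\epsilon$. In particular,
\[
d(i,j)\ge\epsilon^{-1/\alpha}8^{k_j}\ge l_j\qquad\text{for } j>i .
\]
The links $g<i$ of the class are thus at distance at least $\epsilon^{-1/\alpha}8^{k_i}$ from $i$ and from each other. By the doubling property and $\alpha>m$, we get $\sum_{g<i}(l_i/d(g,i))^\alpha=O(\epsilon)$. So for any prescribed constant $\epsilon'>0$, we may assume that
\begin{equation}\label{E:small}
\sum_{j>i}\Big(\frac{l_j}{d(i,j)}\Big)^\alpha\le\epsilon'
\qquad\text{and}\qquad
\sum_{g<i}\Big(\frac{l_i}{d(g,i)}\Big)^\alpha\le\epsilon' .
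\end{equation}

We assign powers as Kesselheim does~\cite{K11,K12}. With $\theta=1+\delta/2$, define recursively
\[
A_i=N+\sum_{g<i}P_g/d_{gi}^\alpha,\qquad P_i=\theta\beta\, l_i^\alpha A_i .
\]
The interference at $i$ from later links is
\[
I_i=\sum_{j>i}\frac{P_j}{d_{ji}^\alpha}
=\theta\beta\sum_{j>i}\Big(\frac{l_j}{d_{ji}}\Big)^\alpha\Big(N+\sum_{g<j}\frac{P_g}{d_{gj}^\alpha}\Big).
\]
For $j>\max\{g,i\}$ we have $d_{gi}\le d_{gj}+l_j+d_{ji}\le3\max\{d_{gj},d_{ji}\}$, where $d_{ii}=l_i$. Hence
\[
\Big(\frac{l_j}{d_{gj}d_{ji}}\Big)^\alpha\le\Big(\frac3{d_{gi}}\Big)^\alpha
\Big[\Big(\frac{l_j}{d_{gj}}\Big)^\alpha+\Big(\frac{l_j}{d_{ji}}\Big)^\alpha\Big].
\]
Summing over $j$ and using \eqref{E:small},
\[
I_i\le2\cdot3^\alpha\theta\beta\epsilon'\Big(N+\sum_g\frac{P_g}{d_{gi}^\alpha}\Big)
=2\cdot3^\alpha\theta\beta\epsilon'\,(A_i+\theta\beta A_i+I_i).
\]
For small $\epsilon'$ this gives $I_i\le(\theta-1)A_i$. Then $P_i/l_i^\alpha=\theta\beta A_i\ge\beta(A_i+I_i)$, which is \eqref{E:sinr}.

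Finally, the second inequality in \eqref{E:small} gives $\max_iP_i\le\theta\beta NR^\alpha+\theta\beta\epsilon'\max_iP_i$. For small $\epsilon'$, this implies $\max_iP_i\le(1+\delta)\beta NR^\alpha$.
\end{proof}

\section{Omitted Proofs: The Proof of Theorem~\ref{T:lower}}\label{A:lower}

\begin{proof}
Fix an integer $q\ge1$ and put $\gamma=8\beta^{2/\alpha}$. We define instances $\mathcal I_1,\dots,\mathcal I_q$ in $[0,1]$. Each has nodes at $0$ and $1$, and $T$ \emph{main} packets from $0$ to $1$. The instance $\mathcal I_1$ has nothing else. Let $\mu_r$ be the least distance between nodes of $\mathcal I_r$. For $r\ge2$, put
\[
M_r=\big\lceil qT^2\big(1+(9\gamma/\mu_{r-1})^\alpha\big)\big\rceil+1 .
\]
For $t=1,\dots,M_r$, the instance $\mathcal I_r$ contains a copy of $\mathcal I_{r-1}$, scaled to the interval $[4^{-t},4^{-t}(1+1/\gamma)]$. In $\mathcal I_q$, a copy of width $\omega$, at any depth, is at distance at least $\gamma\omega/2$ from all nodes outside it.

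\emph{Pairwise conflicts.} Let $i,j$ be the direct links of two different copies, with $l_j\le l_i$. Then $d(i,j)\ge\gamma l_j/2$, and $l_i\le d_{ij}+l_j+d_{ji}\le3\max\{d_{ij},d_{ji}\}$. Hence
\[
d_{ij}d_{ji}\ge\gamma\, l_il_j/6>\beta^{2/\alpha}l_il_j .
\]
Choose the ratio of the two powers so that the two signal-to-interference ratios are equal. Both then exceed $\beta$, and scaling the powers up overcomes the noise. So the pair is feasible, and using all direct links in each of $T$ slots shows that $\OPTp\le T$. Equality holds because $T$ packets must leave the same node in different slots.

\emph{The physical model.} Consider a feasible schedule for $\mathcal I_q$ of length at most $qT$. We claim that for some constant $c\in(0,1]$, every copy of $\mathcal I_r$ has a transmitting node in at least $crT$ slots. This gives $\OPT\ge cqT$.

The claim is clear for $r=1$. For $r\ge2$, rescale the copy to $[0,1]$. Its main packets make at most $qT^2$ hops in total, so they visit at most $qT^2$ of its subcopies. Say that one of these hops \emph{crosses} subcopy $t$ if it starts in $[0,4^{-t})$ and has length at least $4^{-t}$. If subcopy $t$ is not visited, then every main packet has a hop that crosses it, namely its first hop out of $[0,4^{-t})$.

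Suppose that a hop $i$ crosses subcopy $t$, and that a link $j$ in the same slot has its sender in that subcopy. Then $d(i,j)\le2\cdot4^{-t}$ and $l_j\ge\mu_{r-1}4^{-t}/\gamma$. So $j$ contributes at least $(\mu_{r-1}/(9\gamma))^\alpha$ to the sum in Lemma~\ref{L:pair}. For each hop $i$, this can therefore happen for at most $(9\gamma/\mu_{r-1})^\alpha$ values of $t$.

By the choice of $M_r$, some subcopy $t$ is not visited and is silent in every slot in which it is crossed. At least $T$ hops cross it. By Lemma~\ref{L:pair}, they occupy at least $cT$ slots, for a suitable constant $c$. Their senders belong to the current copy. By induction, subcopy $t$ transmits in $c(r-1)T$ further slots, which proves the claim.

\emph{The number of nodes.} Write $\tow_0(x)=x$ and $\tow_{k+1}(x)=2^{\tow_k(x)}$. Put $y_r=\max\{1/\mu_r,\,qT,\,y\}$, for a large constant $y$. We have $\mu_r=\mu_{r-1}4^{-M_r}/\gamma$ and $M_r\le y_{r-1}^{O(1)}$. Hence $y_r+1\le\tow_2(y_{r-1})$. The instance $\mathcal I_q$ has at most $1+1/\mu_q$ nodes, and $qT\le\tow_q(T)$. So it has at most $\tow_{3q+c'}(T)$ nodes, for a constant $c'$.

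If $\Lambda=\Lambda(n,T)\ge2$, then $\tow_{\Lambda-1}(T)<n$. We may therefore take $q=\lfloor(\Lambda-1-c')/3\rfloor$, provided that this is positive. Otherwise $\Lambda=O(1)$, and $\mathcal I_1$ suffices.
\end{proof}

\end{document}
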